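\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ex}{\mathsf E}
\newcommand{\pr}{\mathsf P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ts}{\mathtt T}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\DReg}{\mathrm{D\text{-}Reg}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\allowdisplaybreaks
\bibpunct[, ]{(}{)}{;}{a}{}{,}

\begin{document}

\title{Near-Optimal Learning and Earning with One-Point Feedback\\ under Unknown Nonstationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
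A seller posts one price vector in each of $T$ periods and sees only a noisy revenue. The revenue functions are smooth and concave, and their maximizers travel a total distance $V_T$ that the seller does not know. Yang, Xu, Hu and Hu (2026) give a dynamic regret bound of order $T^{7/9}V_T^{1/3}$ for this problem. We give a polynomial-time policy with regret $\tilde O(d^{3/2}\sqrt T+d^{6/5}T^{3/5}V_T^{2/5})$ for $d$ products. Up to logarithmic factors, the dependence on $T$ and $V_T$ is optimal even among policies that know $V_T$. For strongly concave revenues we obtain $\tilde O(d\sqrt T+d^{4/5}T^{3/5}V_T^{2/5})$, which is optimal in $d$ as well. Both bounds come from a general reduction. Any bandit algorithm with static regret $R\sqrt T$ against adaptive opponents can be turned into one that, in an oblivious environment, has regret $\tilde O(R\sqrt{ST})$ against every sequence with $S$ constant pieces, for all $S$ at once. The reduction restarts the algorithm on a schedule determined by how much its own experiments have earned.
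\end{abstract}

\section{Introduction}\label{sec:intro}

A seller who learns demand by changing prices must decide how long to trust past sales. A long memory gives accurate estimates in a calm market and misleading ones after a shift. The right memory depends on how fast the market moves, which is rarely known. It is also hard to measure, because each period reveals the revenue at one price only, and a change elsewhere on the revenue curve stays invisible until the seller pays to look.

\citet{Yang2026} study this problem for smooth concave revenue functions, measuring nonstationarity by the path variation $V_T$ of the optimal prices. When $V_T$ is known, their restarted mirror ascent has dynamic regret of order $T^{3/4}V_T^{1/4}$. Their main theorem treats unknown $V_T$ and gives the rate $T^{7/9}V_T^{1/3}$. The best rate we know of in the wider literature is $T^{2/3}V_T^{1/3}$, due to \citet{Liu2025}. It requires $V_T$ as an input and, without strong concavity, is not achieved in polynomial time.

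In this paper, we show that the rate $T^{3/5}V_T^{2/5}$ is attainable in polynomial time with no information about $V_T$ (Theorem~\ref{the:main}). It matches a lower bound that holds when $V_T$ is known (Proposition~\ref{pps:lower}). Ignorance of the variation therefore costs only logarithmic factors. Table~\ref{tab:rates} compares the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllcc}
\toprule
Source & Revenue functions & Regret & Needs $V_T$ & Poly.\ time\\
\midrule
\citet{Zhao2021} & concave, Lipschitz, no noise & $T^{3/4}V_T^{1/2}$ & no & yes\\
\citet{Yang2026} & concave, smooth & $T^{3/4}V_T^{1/4}$ & yes & yes\\
\citet{Yang2026} & concave, smooth & $T^{7/9}V_T^{1/3}$ & no & yes\\
\citet{Liu2025} & concave, Lipschitz & $T^{2/3}V_T^{1/3}$ & yes & no\\
\citet{Liu2025} & strongly concave, smooth & $T^{2/3}V_T^{1/3}$ & yes & yes\\
\midrule
Corollary~\ref{crl:other}(b) & concave, Lipschitz & $T^{2/3}V_T^{1/3}$ & no & yes\\
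Theorem~\ref{the:main} & concave, smooth & $T^{3/5}V_T^{2/5}$ & no & yes\\
\bottomrule
\end{tabular}
\caption{Dynamic regret for $1\le V_T\le T$, omitting the dimension and logarithmic factors.}
\label{tab:rates}
\end{table}

The policy has three layers. The lowest is a \emph{base learner} that competes with a fixed price, and we use it as a black box. The middle layer runs one batch. One copy of the base learner, the \emph{incumbent}, sets most prices, while \emph{challengers} start afresh on subintervals of the batch. Each challenger has an account recording what it has earned relative to the incumbent, and it sets the price more often as its balance grows. The batch is interrupted when the balances add up to a threshold. The top layer halves the batch size after an interruption and doubles it otherwise.

The theoretical core is Theorem~\ref{the:switch}. It shows that this construction converts static regret $R\sqrt T$ into regret $\tilde O(R\sqrt{ST})$ against all price sequences with $S$ constant pieces, without knowing $S$. The theorem uses no property of the action set. A guarantee of this type was recently proved for finitely many arms by \citet{Zhang2026}, and our middle layer borrows several of that paper's ideas. For concave revenues our base learner is the algorithm of \citet{Bakhtiari2026}, from which the factor $d^{3/2}$ and the polynomial running time are inherited.

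\textbf{Organization}:
Section~\ref{sec:literature} discusses earlier work and Section~\ref{sec:problem} states the model. Section~\ref{sec:batch} describes the base learners and a single batch. Section~\ref{sec:unknown} adds the restart schedule and states the main results, and Section~\ref{sec:conclu} concludes. All proofs are in the E-Companion.

\textbf{Notation}:
We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $a\wedge b=\min\{a,b\}$. The symbol $\tilde O(\cdot)$ hides powers of $\ln(dT)$. All functions are taken to be measurable. Throughout, $T\ge2$ and $\ell:=\lfloor\log_2T\rfloor+1$, so that $\ell\ge 2$ and $T<2^\ell$.

\section{Related Literature}\label{sec:literature}

Three streams of work bear on this paper.

The first concerns pricing and convex bandits in changing environments. Parametric demand models are treated by \citet{Keskin2017} and \citet{Jiang2026}, among others. \citet{Besbes2015} analyze restarting under a known budget on the variation of the function values. \citet{Wang2025} adapts to an unknown budget of that kind for strongly concave functions. Path variation is studied by \citet{Zhao2021} and \citet{Yang2026}. It allows the function values to change in every period even when $V_T=0$. \citet{Liu2025} obtain switching regret $\tilde O(d^{5/2}\sqrt{ST})$ for convex losses and $\tilde O(d\sqrt{ST})$ for strongly convex smooth losses when $S$ is known. For \emph{known} $V_T$, these bounds would give the rate $T^{3/5}V_T^{2/5}$ through the short approximation step in our proof of Theorem~\ref{the:main}, though inefficiently in the merely concave case. For unknown variation they use the bandit-over-bandit method \citep{Cheung2022}, which adds a term of order at least $T^{3/4}$ to the bounds. Our results have no such term.

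The second stream seeks optimal rates without prior knowledge of the nonstationarity. The black-box method of \citet{Wei2021} applies to optimistic algorithms and measures changes in the reward distributions. For finitely many arms, \citet{Suk2022} and \citet{Abbasi2023} adapt to the number of changes of the best arm. Adapting to the number of switches of an arbitrary comparator is impossible against an adaptive adversary \citep{Marinov2021}. Against an oblivious one, it was achieved for unconstrained linear bandits by \citet{Rumi2026} and for $K$-armed bandits by \citet{Zhang2026}.

The last of these papers is the closest to ours in technique. We take four ideas from it: subroutines on dyadic intervals that initially defer to a main learner, heavy-tailed random learning rates for these subroutines, a coin that keeps the main learner's data separate from theirs, and a restart that is triggered and paid for by their measured gains. That algorithm keeps a loss estimate for every arm. Its main learner, EXP3.S, already has a switching guarantee that can be tuned through a learning rate. Applied to a grid of prices, it gives an exponent of $T$ that deteriorates with $d$. Our reduction needs neither loss estimates for individual actions nor a switching guarantee to start from. The accounts, the halving and doubling schedule, and the analysis that lets a purely static learner serve as incumbent are what make this possible.

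The third stream combines bandit algorithms \citep{Agarwal2017}. Compensating a rarely selected algorithm by a bonus is a known device there \citep{Luo2022,Dann2023}, and the subsidy paid into our accounts has this role. Keeping one copy of a learner for each dyadic level of its selection probability is the STABILISE procedure of \citet{Jin2023}. Restarting once the regret is certified to be negative also appears in static convex bandits \citep{Hazan2016,Bubeck2017}.

\section{Problem Formulation}\label{sec:problem}

We use the model of \citet{Yang2026}. The feasible prices form a convex body $\mathcal K\subset\mathbb R^d$. Revenue functions $r_1,\ldots,r_T$ on $\mathcal K$ are fixed before the first period. In period $t$ the seller posts $\tilde x_t\in\mathcal K$, using past observations and private randomness, and observes $\phi_t=r_t(\tilde x_t)+\xi_t$.

\begin{assumption}[Revenue Function]\label{asp:rf}
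Each $r_t$ is concave and has an $L$-Lipschitz gradient. It has a maximizer $x_t^*$ in a convex body $\Theta$ that lies in the interior of $\mathcal K$.
\end{assumption}

\begin{assumption}[Scale and Noise]\label{asp:noise}
There are known constants $B_r,\sigma_\xi>0$ such that $|r_t|\le B_r$ on $\mathcal K$ and, conditionally on everything that precedes the observation in period $t$, the expectation of $\exp(\lambda\xi_t)$ is at most $\exp(\lambda^2\sigma_\xi^2/2)$ for all $\lambda\in\mathbb R$.
\end{assumption}

The law of the noise may thus depend on current and past prices. We do not need the condition $2B_r\sqrt T\le\sigma_\xi$ that appears in Theorem~2 of \citet{Yang2026}.

For a deterministic price sequence $u=(u_1,\ldots,u_T)$, define
\[
\Reg(u)=\ex\sum_{t=1}^T\bigl(r_t(u_t)-r_t(\tilde x_t)\bigr),\quad
S(u)=1+\sum_{t=2}^T\ind\{u_t\ne u_{t-1}\},\quad
P(u)=\sum_{t=2}^T\|u_t-u_{t-1}\|.
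\]
The \emph{dynamic regret} is $\DReg(T)=\Reg(x^*)$, and the \emph{variation budget} $V_T$ is any upper bound on $P(x^*)$.

Our policy reduces each observation to one bit. Let
\[
H=B_r+2\sigma_\xi\sqrt{\ln T},\qquad f_t=\frac12+\frac{r_t}{2H}.
\]
The seller clips $\phi_t$ to $[-H,H]$, obtaining $\bar\phi_t$, and draws $Y_t\in\{0,1\}$ with mean $1/2+\bar\phi_t/(2H)$. The conditional mean of $Y_t$ is then within $T^{-2}$ of $f_t(\tilde x_t)$, whatever the law of the noise. We call the idealized problem in which it equals $f_t(\tilde x_t)$ exactly the \emph{binary model}. The analysis is carried out in that model, and the proof of Theorem~\ref{the:switch} accounts for the difference.

\section{A Single Batch: Incumbent and Challengers}\label{sec:batch}

Section~\ref{sec:base} states what we require of the base learner against a fixed price. Section~\ref{sec:challenge} builds a batch from copies of it and bounds the regret of the batch against a moving price.

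\subsection{Adversarial Setting}\label{sec:base}

A base learner is a procedure with an internal state. When \emph{called}, it uses its state and fresh randomness to output a price. It may then be \emph{fed} the resulting bit, upon which it updates its state. A call that is not followed by feeding leaves the state unchanged.

Let $\mathcal G$ be a class of functions from $\mathcal K$ to $[0,1]$, and let $\mathcal U\subseteq\mathcal K$. Consider the following game. Before round $i$, an opponent either quits or chooses $g_i\in\mathcal G$. The opponent may randomize and sees the entire past, including the learner's state and earlier random draws. The learner is then called, outputs $x_i$, and is fed a Bernoulli variable with mean $g_i(x_i)$. Let $N\le T$ be the number of rounds played.

\begin{assumption}[Base Learner]\label{asp:base}
There is a known $R\ge1$ such that, for every opponent and every fixed $u\in\mathcal U$,
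\[
\ex\sum_{i=1}^N\bigl(g_i(u)-g_i(x_i)\bigr)\le R\sqrt{\ex N}.
\]
\end{assumption}

For merely concave functions, bias and variance bounds on a gradient estimator are not enough to give square-root regret \citep{Hu2016}. We therefore replace the mirror ascent of \citet{Yang2026} by a second-order method. Under strong concavity, gradient ascent suffices. The next proposition puts these known guarantees in the form we need.

\begin{proposition}\label{pps:base}
Assumption~\ref{asp:base} holds in the following two cases.
\begin{enumerate}
\item[(a)] The class $\mathcal G$ consists of all concave functions from $\mathcal K$ to $[0,1]$, and $\mathcal U=\mathcal K$. The polynomial-time algorithm of \citet{Bakhtiari2026}, run with doubling horizons, has $R=O(d^{3/2}\ln^{11/2}(dT))$.
\item[(b)] The class $\mathcal G$ consists of the $\alpha'$-strongly concave functions from $\mathcal K$ to $[0,1]$ with $L'$-Lipschitz gradients, $\mathcal U=\Theta$, and $\Theta+\delta_0\mathbb B\subseteq\mathcal K$. Projected gradient ascent with spherical smoothing, tuned with $\alpha'$ and $\delta_0$, has $R=d\,(5+1/(\alpha'\delta_0^2)+2L'\delta_0^2)$.
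\end{enumerate}
\end{proposition}

\subsection{Nonstationary Setting}\label{sec:challenge}

A batch has a \emph{nominal size} $n\le T$, which is a power of two. Its \emph{window} consists of the $n$ periods beginning with its first period, and we number them $1,\ldots,n$. The batch may end before its window does. If the window extends beyond the horizon, we extend $f_t$ and $u_t$ by their last values for the purpose of the analysis.

The \emph{dyadic intervals} of the window are its subsets of the form $\{(j-1)2^i+1,\ldots,j2^i\}$. We write $a_I$ and $e_I$ for the first and last periods of such an interval $I$. Each $I$ has a challenger, with a rate $\eta_I$ and a balance $W_{I,t}$ at the end of period $t$. The balance is frozen after period $e_I$. Algorithm~\ref{alg:batch} gives the details.

\begin{algorithm}[htbp]
\caption{Incumbent and Challengers with One-Point Feedback}\label{alg:batch}
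\KwIn{nominal size $n$; a base learner with constant $R$}
Set $\varepsilon=R/\sqrt{\ell n}$ and $\theta=102R\ell^{3/2}\sqrt n$, and start a fresh copy of the base learner as the incumbent\;
\For{$t=1,\ldots,n$, as long as the horizon has not ended}{
 \ForEach{dyadic $I$ with $a_I=t$}{
  Draw $J_I$ independently with $\pr(J_I=j)=2^{-j-1}$ for $j=0,1,\ldots$\;
  Set $\eta_I=\min\{2^{J_I}\varepsilon,1/8\}$ and $W_{I,t-1}=40\eta_I$\;
  Assign to $I$ fresh copies $\mathcal A_{I,1},\mathcal A_{I,2},\ldots$ of the base learner\;
 }
 For each dyadic $I\ni t$, set
 \[
 q_{I,t}=\Bigl(2\ell+\frac1{\eta_IW_{I,t-1}}\Bigr)^{-1},\quad
 k_{I,t}=\Bigl\lceil\log_2\frac1{q_{I,t}}\Bigr\rceil,\quad
 c_I=\frac12+\frac{\log_2|I|}{2\ell},
 \]
 and then draw $\zeta_t$ uniformly from $[0,1)$\;
 \eIf{$\zeta_t\in[c_I,c_I+q_{I,t})$ for some dyadic $I\ni t$ (we say that $I$ is selected)}{
  Call $\mathcal A_{I,k_{I,t}}$, post its price, and feed it $Y_t$ if $\zeta_t<c_I+2^{-k_{I,t}}$\;
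 }{
  Call the incumbent, post its price, and feed it $Y_t$ if $\zeta_t<1/2$\;
 }
 \ForEach{dyadic $I\ni t$}{
  Set $D_{I,t}=Y_t\bigl(\ind\{I\text{ is selected}\}-2q_{I,t}\ind\{\zeta_t<1/2\}\bigr)$\;
  Set $W_{I,t}=W_{I,t-1}+D_{I,t}+10\eta_I$\;
 }
 \If{$Z_t:=\sum_{I:\,a_I\le t}W_{I,t}\ge\theta$}{declare the batch \emph{interrupted} and end it\;}
}
\end{algorithm}

The balances stay positive. Indeed, $q_{I,t}\le\eta_IW_{I,t-1}$ and $\eta_I\le1/8$ give, by induction,
\begin{equation}\label{eq:floor}
W_{I,t}\ge(1-2\eta_I)W_{I,t-1}+10\eta_I\ge40\eta_I.
\end{equation}
Hence $0<q_{I,t}<1/(2\ell)$. A period lies in at most $\ell$ dyadic intervals, one of each length, so their segments $[c_I,c_I+q_{I,t})$ are disjoint subsets of $[1/2,1)$. Copies are created when first called. A period therefore requires one call, at most one update of a base learner, and $O(\ell)$ further operations.

The variable $D_{I,t}$ is an unbiased estimate of what challenger $I$ adds to the normalized revenue in period $t$. The opening balance and the payments $10\eta_I$ are a \emph{subsidy}, which keeps an unsuccessful challenger experimenting. A high rate makes a challenger quick to exploit an opportunity but expensive to subsidize, so high rates are drawn rarely.

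\begin{proposition}\label{pps:batch}
In the binary model, suppose that Assumption~\ref{asp:base} holds and that every $f_t$ belongs to $\mathcal G$. Let $u_1,\ldots,u_n\in\mathcal U$ change value $s$ times within the window, and let $\tau$ be the last period of the batch. Conditionally on the history before the batch,
\[
\ex\sum_{t=1}^{\tau}\bigl(f_t(u_t)-f_t(\tilde x_t)\bigr)
\le\theta\Bigl(\frac12-\pr(\text{the batch is interrupted})+33\ell\sqrt s\Bigr).
\]
\end{proposition}

The bound has two useful features. It grows like $\sqrt{sn}$ although the batch is not tuned to $s$. It also contains a negative term, which records that the challengers' earnings before an interruption are large enough to pay for starting again.

\section{Unknown $V_T$: Self-Tuning Restarts}\label{sec:unknown}

Algorithm~\ref{alg:full} uses the outcome of each batch to choose the size of the next. A batch of size one has $Z_1\le8<\theta$ and is never interrupted, so the size remains a positive integer.

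\begin{algorithm}[htbp]
\caption{Restarting with Halving and Doubling}\label{alg:full}
\KwIn{horizon $T$; constants $B_r,\sigma_\xi$; a base learner with constant $R$}
Set $n=1$\;
\While{periods remain}{
 Run Algorithm~\ref{alg:batch} with nominal size $n$, beginning in the next unused period\;
 Replace $n$ by $n/2$ if the batch was interrupted, and by $2n$ otherwise\;
}
\end{algorithm}

Under this schedule, the first two terms in Proposition~\ref{pps:batch} telescope across batches. Moreover, each switch of the comparator falls in only $O(\ell)$ windows. These two facts give the reduction.

\begin{theorem}\label{the:switch}
Suppose that Assumptions~\ref{asp:noise} and~\ref{asp:base} hold and that every $f_t$ belongs to $\mathcal G$. Let $\Lambda=2\cdot10^4\,HR\,\ell^3$. Then Algorithm~\ref{alg:full} satisfies
\[
\Reg(u)\le\Lambda\sqrt{S(u)\,T}\qquad\text{for every }u\in\mathcal U^T.
\]
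\end{theorem}

The proof is valid for an arbitrary action set in place of $\mathcal K$. With Proposition~\ref{pps:base}(a), it gives switching regret $\tilde O(d^{3/2}\sqrt{ST})$ for bounded concave functions and unknown $S$. Our main result follows by approximating the path of optimal prices with a piecewise constant one.

\begin{theorem}\label{the:main}
Suppose that Assumptions~\ref{asp:rf} and~\ref{asp:noise} hold. Run Algorithm~\ref{alg:full} with the base learner of Proposition~\ref{pps:base}(a). This policy uses none of $V_T$, $L$ and $\Theta$, and it satisfies
\begin{equation}\label{eq:main}
\DReg(T)\le\Lambda\sqrt T+\tfrac32\,\Lambda^{4/5}L^{1/5}\,T^{3/5}V_T^{2/5}.
\end{equation}
For fixed $B_r,\sigma_\xi,L$, this is $\tilde O(d^{3/2}\sqrt T+d^{6/5}T^{3/5}V_T^{2/5})$.

Suppose in addition that every $r_t$ is $\alpha$-strongly concave and that $\Theta+\delta_0\mathbb B\subseteq\mathcal K$, where $\alpha$, $\delta_0$ and $\Theta$ are known. Then \eqref{eq:main} also holds with the base learner of Proposition~\ref{pps:base}(b) and its value of $\Lambda$. For fixed $B_r,\sigma_\xi,L,\alpha,\delta_0$, the bound becomes $\tilde O(d\sqrt T+d^{4/5}T^{3/5}V_T^{2/5})$.
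\end{theorem}

The next proposition shows that, up to logarithmic factors, the first bound is optimal in $T$ and $V_T$, and the second in $d$, $T$ and $V_T$. We do not claim the lower rate as new. The construction is of a standard type \citep{Shamir2013}, and \citet{Liu2025} give a bound of this order for path-length regret. We include a short proof because we need the budget to apply to the maximizers themselves.

\begin{proposition}\label{pps:lower}
Let $\Theta$ and $\mathcal K$ be concentric balls of radii $1$ and $2$, and let the noise variables be independent standard Gaussians. Let $T\ge d^2$ and $0\le V_T\le T/d^2$. For every policy, there are $\frac12$-strongly concave revenue functions satisfying Assumptions~\ref{asp:rf} and~\ref{asp:noise} with $L=\frac32$, $B_r=\frac52$ and $P(x^*)\le V_T$, for which
\[
\DReg(T)\ge\tfrac1{60}\max\bigl\{d\sqrt T,\ d^{4/5}T^{3/5}V_T^{2/5}\bigr\}.
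\]
\end{proposition}

The seller also need not decide how nonstationarity should be measured, since the same policy obeys all of the following bounds. Part (c) uses the idea of replacing a comparator by an unbiased random sequence with few switches, which is due to \citet{WangYang2026}.

\begin{corollary}\label{crl:other}
Suppose that Assumption~\ref{asp:noise} holds and that every $r_t$ is concave. Algorithm~\ref{alg:full} with the base learner of Proposition~\ref{pps:base}(a) has the following guarantees.
\begin{enumerate}
\item[(a)] With $V_T^\infty=\sum_{t=2}^T\sup_{x\in\mathcal K}|r_t(x)-r_{t-1}(x)|$, every $u\in\mathcal K^T$ satisfies
\[
\Reg(u)\le\Lambda\sqrt T+3\Lambda^{2/3}T^{2/3}(V_T^\infty)^{1/3}.
\]
\item[(b)] If every $r_t$ is $L_r$-Lipschitz, then every $u\in\mathcal K^T$ satisfies
\[
\Reg(u)\le\Lambda\sqrt T+2\Lambda^{2/3}T^{2/3}(L_rP(u))^{1/3}.
\]
\item[(c)] If every $r_t$ has an $L$-Lipschitz gradient, then for every $\delta_0>0$ and every $u$ with $u_t+\delta_0\mathbb B\subseteq\mathcal K$ for all $t$,
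\[
\Reg(u)\le\Lambda\sqrt{T(1+P(u)/\delta_0)}+\tfrac32\Lambda^{4/5}L^{1/5}T^{3/5}P(u)^{2/5}.
\]
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec:conclu}

For smooth concave revenues with one-point feedback, the minimax dynamic regret in fixed dimension is of order $\sqrt T+T^{3/5}V_T^{2/5}$ up to logarithmic factors, whether or not $V_T$ is known. The policy that attains it never estimates $V_T$. It shortens its memory only after its experiments have earned enough to cover the cost.

Two questions remain. Without strong concavity, the upper and lower bounds on the variation term differ by a factor $d^{2/5}$, and any base learner with a smaller $R$ would narrow this gap. In addition, our constants and logarithmic factors are large, and we have not tested the policy numerically. A version suited to short selling seasons would need finer tuning.

\appendix
\begin{center}
\large E-Companion for\\ ``Near-Optimal Learning and Earning with One-Point Feedback\\ under Unknown Nonstationarity''
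\end{center}

\section{Technical Supplements for Section~\ref{sec:batch}}

\begin{proof}[Proof of Proposition~\ref{pps:base}]
(a) We use the main theorem of \citet[Section~4]{Bakhtiari2026}, together with the affine change of coordinates described after it. It states the following. Fix a convex body $\mathcal K\subset\mathbb R^d$, a horizon $m$ and $\delta\in(0,1/2)$. Let the convex losses $\mathcal K\to[0,1]$ depend arbitrarily on earlier rounds, including the learner's earlier randomness and the earlier noise. Let the noise $\xi$ in each round satisfy $\ex\xi=0$ and $\ex\exp(\xi^2)\le2$, conditionally on the past and on the learner's current randomness. Then, with probability at least $1-\delta$, the regret of their algorithm against the best fixed point is
\[
O\bigl(d^{3/2}\sqrt{\ln(ed)}\,\ln^5(100md/\delta)\sqrt m\bigr).
\]
The algorithm runs in polynomial time given standard oracle access to $\mathcal K$.

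Apply this with loss $(1-g_i)/2$ and observation $(1-y_i)/2$, where $y_i$ is the bit fed in round $i$. The noise is centered and at most $1/2$ in absolute value, so the noise condition holds. Take $\delta=1/(4T)$. For $m\le T$, the expected regret against any fixed $u$, measured with the $g_i$, is at most $R_0\sqrt m$, where $R_0=O(d^{3/2}\ln^{11/2}(dT))$. This remains true if the opponent quits early, because quitting can be simulated by choosing constant functions from then on.

For $v=0,1,\ldots$, run a fresh instance with horizon $2^v$ in rounds $2^v,\ldots,2^{v+1}-1$. The event $\{N\ge2^v\}$ is decided before that instance draws any randomness. The total expected regret is therefore at most
\[
R_0\,\ex\sum_{v\ge0}2^{v/2}\ind\{N\ge2^v\}\le4R_0\,\ex\sqrt N\le4R_0\sqrt{\ex N}.
\]

(b) The argument is standard \citep{Flaxman2005,Agarwal2010}, and we check that it tolerates quitting. In the first $d^2$ rounds the learner posts an arbitrary price, at a cost of at most $N\wedge d^2\le d\sqrt N$. It then takes any $z_{d^2+1}\in\Theta$. In round $i>d^2$ it draws $U_i$ uniformly from the unit sphere and sets
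\[
\delta_i=\delta_0\Bigl(\frac{d^2}{i}\Bigr)^{1/4},\quad x_i=z_i+\delta_iU_i,\quad
G_i=\frac d{\delta_i}y_iU_i,\quad z_{i+1}=\Pi_\Theta\Bigl(z_i+\frac{G_i}{\alpha'i}\Bigr),
\]
where $\Pi_\Theta$ is the Euclidean projection.

Let $\hat g_i(z)$ be the average of $g_i$ over $z+\delta_i\mathbb B$. On $\Theta$, this function is $\alpha'$-strongly concave and satisfies $g_i-L'\delta_i^2/2\le\hat g_i\le g_i$. Write $\ex_i$ for the expectation given the past and $g_i$. Then $\ex_iG_i=\nabla\hat g_i(z_i)$ by the smoothing identity of \citet{Flaxman2005}, and $\ex_ig_i(x_i)\ge g_i(z_i)-L'\delta_i^2/2$. Since the projection is nonexpansive,
\begin{align*}
g_i(u)-\ex_ig_i(x_i)
&\le\ex_i\bigl[G_i^\ts(u-z_i)\bigr]-\frac{\alpha'}2\|u-z_i\|^2+L'\delta_i^2\\
&\le\frac{\alpha'}2\ex_i\bigl[(i-1)\|u-z_i\|^2-i\|u-z_{i+1}\|^2\bigr]+\frac{d^2}{2\alpha'i\delta_i^2}+L'\delta_i^2.
\end{align*}
Multiply by $\ind\{N\ge i\}$, which is known before round $i$, sum over $i>d^2$, and take expectations. The first term telescopes to at most $\frac{\alpha'}2d^2\|u-z_{d^2+1}\|^2\ind\{N>d^2\}$. Strong concavity at a midpoint and the range $[0,1]$ give $\alpha'\|u-z\|^2\le8$ for all $z\in\Theta$, so this is at most $4d\sqrt N$. The other two terms sum to at most $d\sqrt N\,(1/(\alpha'\delta_0^2)+2L'\delta_0^2)$. Jensen's inequality completes the proof.
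\end{proof}

\paragraph{A common probability space for all rates.}
For the rest of this section, we work under the hypotheses of Proposition~\ref{pps:batch} and condition on the history before the batch. We realize the batch from the variables $J_I$ and from independent \emph{seeds} $(\zeta_t,\zeta_t',\zeta_t'')_{t\le n}$. The variable $\zeta_t$ is as in Algorithm~\ref{alg:batch}. The variable $\zeta'_t$ is the randomness used by a learner called in period $t$. The variable $\zeta_t''$ is uniform on $[0,1)$, and posting $x$ in period $t$ produces the bit $\ind\{\zeta''_t<f_t(x)\}$. We let all processes run to period $n$, ignoring interruption. This does not affect the periods up to $\tau$.

The incumbent is fed exactly when $\zeta_t<1/2$, so its state is a function of the seeds alone. The balance and the copies of challenger $I$ are affected by $Y_t$ only when $I$ is selected or $\zeta_t<1/2$. They are therefore functions of the seeds and $\eta_I$ alone. Consequently, for every $\eta\in(0,1/8]$, the same seeds define the trajectory that challenger $I$ would follow with rate $\eta$. We denote its balance by $W^\eta_{I,t}$, so that $W_{I,t}=W_{I,t}^{\eta_I}$. This construction is where we use that the functions $f_t$ are fixed in advance.

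Let $\mathcal F_t$ be generated by all the $J_I$ and by the seeds of periods $1,\ldots,t$. Then $\tau$ is a stopping time. Let $m_t$ be the mean of $f_t(x)$ when $x$ is obtained by calling the incumbent in its state at the start of period $t$. This variable is $\mathcal F_{t-1}$-measurable. Define
\[
\Delta_t=f_t(u_t)-m_t,\qquad\Gamma=3\ell R^2.
\]

We record two elementary bounds. First, $\varepsilon\ge(\ell T)^{-1/2}\ge2^{-\ell}$. Second, an opening balance is at most $5$, and a balance rises by at most $9/4$ in a period. With $Z_0=0$, this gives $Z_t\le Z_{t-1}+8\ell\le Z_{t-1}+\theta$. Hence
\begin{equation}\label{eq:Z}
Z_t<\theta\quad\text{for }t<\tau,\qquad\text{and}\qquad Z_\tau\le2\theta.
\end{equation}

The first lemma shows that a challenger turns the incumbent's regret into a balance.

\begin{lemma}\label{lem:challenger}
Let $I$ be a dyadic interval on which $u_t$ is constant. Let $\eta\in[\varepsilon,1/8]$ be $\mathcal F_0$-measurable and let $\rho\le n$ be a stopping time. On the event $\{\rho\ge a_I\}$,
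\[
\ex\Bigl[\sum_{t\in I,\,t\le\rho}\Delta_t\Bigm|\mathcal F_{a_I-1}\Bigr]
\le2\ell\,\ex\bigl[W^\eta_{I,\rho}\bigm|\mathcal F_{a_I-1}\bigr]+\frac\Gamma\eta.
\]
\end{lemma}

\begin{proof}
All expectations in this proof are conditional on $\mathcal F_{a_I-1}$, and all sums over $t$ range over $t\in I$ with $t\le\rho$. Write $W_t,q_t,k_t,D_t$ for the quantities of the challenger with rate $\eta$, and $u$ for the value of $u_t$ on $I$. Let $m'_t$ be the mean of $f_t$ at a price obtained by calling its copy number $k_t$ in period $t$.

\emph{Step 1: the challenger against the incumbent.}
Let $\Phi(w)=2\ell w+\eta^{-1}\ln w$, so that $\Phi'(W_{t-1})=1/q_t$. The increment $X_t=D_t+10\eta$ satisfies $X_t/W_{t-1}\ge-2\eta\ge-1/4$. Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$,
\[
\Phi(W_t)-\Phi(W_{t-1})\ge\frac{X_t}{q_t}-\frac{X_t^2}{\eta W_{t-1}^2}.
\]
The challenger is selected with probability $q_t$, and this event is disjoint from $\{\zeta_t<1/2\}$. Therefore
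\begin{equation}\label{eq:D}
\ex[D_t\mid\mathcal F_{t-1}]=q_t(m'_t-m_t),\qquad
\ex[D_t^2\mid\mathcal F_{t-1}]\le q_t+2q_t^2\le2q_t.
\end{equation}
We have $1/W_{t-1}\le\eta/q_t$ by the definition of $q_t$, and $1/W_{t-1}\le1/(40\eta)$ by \eqref{eq:floor}. Thus
\[
\frac{\ex[X_t^2\mid\mathcal F_{t-1}]}{\eta W_{t-1}^2}
\le\frac{4q_t+200\eta^2}{\eta W_{t-1}^2}\le\frac{4\eta}{q_t}+\frac{5\eta}{q_t}.
\]
It follows that $\ex[\Phi(W_t)-\Phi(W_{t-1})\mid\mathcal F_{t-1}]\ge m'_t-m_t+\eta/q_t$. Next, $W_\rho\le8n\le 8\cdot2^\ell$ and $\eta\ge2^{-\ell}$ give $\ln(W_\rho/(40\eta))\le2\ell$. Summing up to the stopping time yields
\begin{equation}\label{eq:step1}
\ex\sum_t(m'_t-m_t)\le2\ell\,\ex W_\rho+\frac{2\ell}\eta-\eta\,\ex\sum_t\frac1{q_t}.
\end{equation}

\emph{Step 2: the fixed price against the challenger.}
By \eqref{eq:floor}, $2\ell<1/q_t\le2\ell+4^\ell/40\le4^\ell$. Hence $k_t\in\{1,\ldots,2\ell\}$. Fix $k$ in this range and let $M_k=\sum_t\ind\{k_t=k\}$.

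Copy $k$ is fed in period $t$ exactly when $k_t=k$ and $\zeta_t\in[c_I,c_I+2^{-k})$, because $2^{-k_t}\le q_t$. This event and the event $\{t\le\rho\}$ are determined by $\mathcal F_{t-1}$ and $\zeta_t$. Given these, the copy's randomness is fresh, and its bit is Bernoulli with mean $f_t$ at the price it outputs. The periods up to $\rho$ in which copy $k$ is fed thus form an instance of the game in Assumption~\ref{asp:base}. The opponent simulates the rest of the process, including calls without feeding, which it can do because it knows the copy's state.

The expected number of rounds of this game is $2^{-k}\ex M_k$. Its expected regret is $2^{-k}\ex\sum_t\ind\{k_t=k\}(f_t(u)-m'_t)$. Assumption~\ref{asp:base} and the AM--GM inequality give
\[
\ex\sum_t\ind\{k_t=k\}\bigl(f_t(u)-m'_t\bigr)\le R\sqrt{2^k\ex M_k}\le\frac\eta2\,2^k\ex M_k+\frac{R^2}{2\eta}.
\]
Summing over $k$ and using $2^{k_t}\le2/q_t$, we obtain
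\begin{equation}\label{eq:step2}
\ex\sum_t\bigl(f_t(u)-m'_t\bigr)\le\eta\,\ex\sum_t\frac1{q_t}+\frac{\ell R^2}\eta.
\end{equation}
The lemma follows by adding \eqref{eq:step1} and \eqref{eq:step2}, since $2\ell+\ell R^2\le\Gamma$.
\end{proof}

The second lemma shows that the batch ends before the incumbent has lost much in expectation.

\begin{lemma}\label{lem:incumbent}
If $s=0$, then $\ex\sum_{t\le\tau}\Delta_t\le R\sqrt{2n}$. If $s\ge1$, then $\ex\sum_{t\le\tau}\Delta_t\le33\ell\theta\sqrt s$.
\end{lemma}

\begin{proof}
Let $s=0$. The incumbent is fed with probability $1/2$ in each period. The argument in Step~2 of Lemma~\ref{lem:challenger} gives $\frac12\ex\sum_{t\le\tau}\Delta_t\le R\sqrt{n/2}$, as claimed.

Now let $s\ge1$. Choose the integer $j\ge0$ with $\sqrt s\le2^j<2\sqrt s$. Set $\eta=2^j\varepsilon$ and $p=2^{-j-1}$, so that $1/p\le4\sqrt s$. If $\eta>1/8$, then $\sum_{t\le\tau}\Delta_t\le n\le8\eta n\le16R\sqrt{sn}$ and the claim holds. We may therefore assume $\eta\le1/8$. Then $\eta$ and all the $\eta_I$ lie in $[\varepsilon,1/8]$.

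Let $\mathcal P$ be the partition of the window into the maximal dyadic intervals on which $u_t$ is constant. It is obtained by repeatedly halving every interval on which $u_t$ is not constant. Each switch lies inside at most $\log_2n\le\ell-1$ dyadic intervals, so $|\mathcal P|\le1+s(\ell-1)\le s\ell$.

For $I\in\mathcal P$, let $\kappa_I$ be the first $t\in I$ with $W^\eta_{I,t}\ge\theta$, and let $\kappa_I=e_I$ if there is none. This is a stopping time. Put
\[
w_I=W^\eta_{I,\kappa_I},\qquad A_I=\{\tau\ge a_I\}.
\]
Note that $0\le W^\eta_{I,t}\le2\theta$ for $a_I\le t\le\kappa_I$.

\emph{Step 1: the hypothetical balances are small in total.}
We claim that on every sample path
\begin{equation}\label{eq:path}
\sum_{I\in\mathcal P}\ind_{A_I}\ind\{J_I=j\}\,w_I\le3\theta.
\end{equation}
The member of $\mathcal P$ that contains $\tau$ contributes at most $2\theta$. Any other contributing $I$ has $e_I<\tau$ and $\eta_I=\eta$. For such an $I$, \eqref{eq:Z} gives $W^\eta_{I,t}=W_{I,t}\le Z_t<\theta$ for all $t\in I$. Hence $\kappa_I=e_I$ and $w_I=W_{I,\tau-1}$. These terms sum to at most $Z_{\tau-1}<\theta$, which proves \eqref{eq:path}.

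The variable $w_I$ depends only on the seeds. The event $A_I$ depends only on the seeds and on those $J_{I'}$ with $a_{I'}<a_I$. Hence $\ind_{A_I}w_I$ is independent of $J_I$. Taking expectations in \eqref{eq:path} gives
\begin{equation}\label{eq:ghost}
\ex\sum_{I\in\mathcal P}\ind_{A_I}w_I\le\frac{3\theta}p.
\end{equation}

\emph{Step 2: periods up to $\kappa_I$.}
Apply Lemma~\ref{lem:challenger} to each $I\in\mathcal P$ with rate $\eta$ and $\rho=\tau\wedge\kappa_I$, for which $\{\rho\ge a_I\}=A_I$. On $A_I$ we have $W^\eta_{I,\rho}=w_I$ unless $I$ contains $\tau$, in which case $W^\eta_{I,\rho}\le2\theta$. By \eqref{eq:ghost},
\begin{equation}\label{eq:early}
\ex\sum_{I\in\mathcal P}\ \sum_{t\in I,\,t\le\tau\wedge\kappa_I}\Delta_t
\le2\ell\Bigl(\frac{3\theta}p+2\theta\Bigr)+\frac{s\ell\,\Gamma}\eta.
\end{equation}

\emph{Step 3: periods after $\kappa_I$.}
If $\kappa_I<e_I$, then $w_I\ge\theta$. By \eqref{eq:ghost}, the expected number of $I\in\mathcal P$ for which $A_I$ occurs and $\kappa_I<e_I$ is at most $3/p$. For each such $I$, split $\{\kappa_I+1,\ldots,e_I\}$ into its maximal dyadic intervals. This set is a final segment of a dyadic interval, so the pieces have distinct lengths and number at most $\ell$. Let $\mathcal Q$ be the family of all these pieces $I'$ that satisfy $a_{I'}\le\tau$. Then $\ex|\mathcal Q|\le3\ell/p$. Each period $t\le\tau$ is either counted in \eqref{eq:early} or lies in exactly one member of $\mathcal Q$, and not both.

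Fix a dyadic interval $I'$ contained in some $I\in\mathcal P$. The event $\{I'\in\mathcal Q\}$ says that $\tau\ge a_{I'}$ and that $\kappa_I$ belongs to a certain deterministic set of periods preceding $a_{I'}$. It therefore belongs to $\mathcal F_{a_{I'}-1}$. On this event, apply Lemma~\ref{lem:challenger} to $I'$ with its \emph{actual} rate $\eta_{I'}\ge\varepsilon$ and with $\rho=\tau$. Summing over $I'$ and using $\sum_{I'\in\mathcal Q}W_{I',\tau}\le Z_\tau\le2\theta$, we get
\begin{equation}\label{eq:late}
\ex\sum_{I'\in\mathcal Q}\ \sum_{t\in I',\,t\le\tau}\Delta_t\le4\ell\theta+\frac{3\ell}p\cdot\frac\Gamma\varepsilon.
\end{equation}

Finally, add \eqref{eq:early} and \eqref{eq:late}, and use $1/p\le4\sqrt s$ and $\eta\ge\varepsilon\sqrt s$. This gives
\[
\ex\sum_{t\le\tau}\Delta_t\le\ell\sqrt s\Bigl(32\theta+\frac{13\Gamma}\varepsilon\Bigr)\le33\ell\theta\sqrt s,
\]
because $13\Gamma/\varepsilon=39R\ell^{3/2}\sqrt n\le\theta$.
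\end{proof}

\begin{proof}[Proof of Proposition~\ref{pps:batch}]
In period $t$, challenger $I\ni t$ sets the price with probability $q_{I,t}$, and the incumbent sets it with the remaining probability. By \eqref{eq:D},
\[
\ex[f_t(\tilde x_t)\mid\mathcal F_{t-1}]=m_t+\sum_{I\ni t}\ex[D_{I,t}\mid\mathcal F_{t-1}].
\]
The subsidy of challenger $I$ totals at most $40\eta_I+10\eta_I|I|\le50\eta_I|I|$. Hence $\sum_{t\le\tau}\sum_{I\ni t}D_{I,t}\ge Z_\tau-50\sum_I\eta_I|I|$, and so
\begin{equation}\label{eq:decomp}
\ex\sum_{t\le\tau}\bigl(f_t(u_t)-f_t(\tilde x_t)\bigr)\le\ex\sum_{t\le\tau}\Delta_t-\ex Z_\tau+50\sum_I|I|\,\ex\eta_I.
\end{equation}
Separating the cases $J_I<\ell$ and $J_I\ge\ell$ gives $\ex\eta_I\le\ell\varepsilon/2+2^{-\ell}/8\le\ell\varepsilon$. Also $\sum_I|I|\le\ell n$. The last term of \eqref{eq:decomp} is thus at most $50R\ell^{3/2}\sqrt n$. Since balances are nonnegative, $\ex Z_\tau$ is at least $\theta$ times the probability of interruption. By Lemma~\ref{lem:incumbent}, the first term is at most $R\ell^{3/2}\sqrt n+33\ell\theta\sqrt s$ for every $s\ge0$. The proposition follows because $51R\ell^{3/2}\sqrt n=\theta/2$.
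\end{proof}

\section{Technical Supplements for Section~\ref{sec:unknown}}

\begin{proof}[Proof of Theorem~\ref{the:switch}]
Fix $u\in\mathcal U^T$ and write $S=S(u)$. Number the batches $b=1,\ldots,M$. Let $n_b$ be the nominal size of batch $b$, let $\chi_b$ be the indicator that it is interrupted, and let $s_b$ be the number of switches of $u$ within its window. Define $n_{M+1}$ by the halving and doubling rule.

\emph{Step 1: pathwise properties of the schedule.}
Every uninterrupted batch other than the last uses its whole window. A size $n$ can be reached only after uninterrupted batches of sizes $1,2,\ldots,n/2$, which take $n-1$ periods. Hence $n_b\le T$ for $b\le M$, as Algorithm~\ref{alg:batch} requires, and at most $\ell$ different sizes occur.

Checking the cases $\chi_b=0$ and $\chi_b=1$ shows that $\sqrt{n_b}(1-2\chi_b)\le(\sqrt{n_{b+1}}-\sqrt{n_b})/(\sqrt2-1)$. Therefore
\begin{equation}\label{eq:tele}
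\sum_{b=1}^M\sqrt{n_b}\,(1-2\chi_b)\le\frac{\sqrt{2T}}{\sqrt2-1}\le4\sqrt T.
\end{equation}

Next, $\sum_{b<M}(1-\chi_b)n_b\le T$, and
\[
0\le n_M-n_1=\sum_{b<M}(1-\chi_b)n_b-\frac12\sum_{b<M}\chi_bn_b.
\]
Thus $\sum_{b<M}\chi_bn_b\le2T$. Together with $n_M\le T$, this gives $\sum_{b\le M}n_b\le4T$.

Two batches of the same size $n$ start at least $n/2$ periods apart. Indeed, if the earlier one is uninterrupted, it lasts $n$ periods. If it is interrupted, the size can return to $n$ only through an uninterrupted batch of size $n/2$. Each period therefore lies in at most two windows of each size, and $\sum_bs_b\le2\ell S$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_{b=1}^M\sqrt{s_bn_b}\le\sqrt{8\ell ST}.
\end{equation}

\emph{Step 2: regret in the binary model.}
The history before batch $b$ determines whether that batch takes place and, if so, its window and $s_b$. Apply Proposition~\ref{pps:batch} to each batch, take expectations, and use \eqref{eq:tele} and \eqref{eq:cs}:
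\begin{align}
\ex\sum_{t=1}^T\bigl(f_t(u_t)-f_t(\tilde x_t)\bigr)
&\le R\ell^{3/2}\,\ex\sum_{b=1}^M\Bigl(51\sqrt{n_b}\,(1-2\chi_b)+3366\,\ell\sqrt{s_bn_b}\Bigr)\notag\\
&\le9800\,R\ell^3\sqrt{ST}.\label{eq:binary}
\end{align}

\emph{Step 3: return to the original observations.}
Let $a=H-B_r=2\sigma_\xi\sqrt{\ln T}$, so that $a\ge\sigma_\xi$. Condition on everything that precedes the observation in period $t$. Assumption~\ref{asp:noise} implies that $\xi_t$ has mean zero and that $\pr(|\xi_t|>z)\le2\exp(-z^2/(2\sigma_\xi^2))$. Since $|\bar\phi_t-\phi_t|\le\max\{|\xi_t|-a,0\}$, the conditional mean of $Y_t$ differs from $f_t(\tilde x_t)$ by at most
\[
\frac1{2H}\int_a^\infty2e^{-z^2/(2\sigma_\xi^2)}\,dz\le\frac{\sigma_\xi^2}{aH}\,e^{-a^2/(2\sigma_\xi^2)}\le T^{-2}.
\]
The policy uses $\phi_t$ only through $Y_t$. Coupling the bits period by period, we can make the price sequences in the original and binary models agree with probability at least $1-1/T$. The expectations of $\sum_tr_t(\tilde x_t)$ in the two models thus differ by at most $2B_r\le2H$. Multiplying \eqref{eq:binary} by $2H$ and adding $2H$ proves the theorem.
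\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Each $f_t$ is concave with values in $[0,1]$, so Theorem~\ref{the:switch} applies with Proposition~\ref{pps:base}(a). In the strongly concave case it also applies with Proposition~\ref{pps:base}(b), taking $\alpha'=\alpha/(2H)$ and $L'=L/(2H)$. In both cases $\Theta\subseteq\mathcal U$.

If $V_T=0$, take $u=x^*$. Otherwise fix $h>0$ and let $u_1=x_1^*$. For $t\ge2$, let $u_t=u_{t-1}$ if $\|x_t^*-u_{t-1}\|\le h$, and let $u_t=x_t^*$ if not. Each switch of $u$ requires the maximizers to have traveled more than $h$ since the previous switch or the start. Hence $S(u)\le1+V_T/h$. As $x_t^*$ is an interior maximizer, $\nabla r_t(x_t^*)=0$, and so $r_t(x_t^*)-r_t(u_t)\le Lh^2/2$. Theorem~\ref{the:switch} now gives
\[
\DReg(T)\le\Lambda\sqrt T+\Lambda\sqrt{TV_T/h}+\tfrac12Lh^2T.
\]
The policy does not depend on $h$. Choosing $h=(\Lambda^2V_T/(L^2T))^{1/5}$ gives \eqref{eq:main}. The two stated orders follow from $\Lambda=\tilde O(d^{3/2})$ and $\Lambda=\tilde O(d)$, respectively.
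\end{proof}

\begin{proof}[Proof of Proposition~\ref{pps:lower}]
Translate the common center to the origin. Let $\varphi(z)=(\sin z-z^2)/2$. Then $\varphi''\in[-\frac32,-\frac12]$, the maximizer of $\varphi$ lies in $(0,\frac12)$, $\max\varphi\ge\varphi(\frac12)>\frac1{10}$, and $\varphi\le0$ on $(-\infty,0]$. Fix an integer $m\ge d^2$ and put $h=m^{-1/4}$, so that $dh^2\le1$. For $v\in\{-1,1\}^d$, define
\[
r^v(x)=h^2\sum_{i=1}^d\varphi(v_ix_i/h).
\]
This function is $\frac12$-strongly concave, has a $\frac32$-Lipschitz gradient, and is at most $\frac52$ in absolute value on $\mathcal K$. Its maximizer has norm at most $h\sqrt d/2\le\frac12$.

Cut the horizon into blocks of $m$ periods, the last possibly shorter. In each block use $r^v$ with an independent uniformly random $v$. There are at most $T/m$ changes of block, so $P(x^*)\le\sqrt d\,Tm^{-5/4}$.

Flipping one sign in one block changes the mean revenue by at most $h^2$, in at most $m$ periods. The Kullback--Leibler divergence between the two laws of the whole history is thus at most $mh^4/2=\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Consequently, for each period $t$ and coordinate $i$, the event $v_i\tilde x_{t,i}\le0$ has probability at least $\frac14$, where $v$ is the sign vector of the current block. On this event, coordinate $i$ contributes at least $h^2/10$ to the regret, and its contribution is never negative. Some choice of signs therefore gives
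\[
\DReg(T)\ge\frac{dT}{40\sqrt m}.
\]
Taking $m=T$ gives a single block, zero variation, and regret at least $d\sqrt T/40$. If $V_T>0$, take instead $m=\lceil(\sqrt d\,T/V_T)^{4/5}\rceil$. Then $m\ge d^2$ and $P(x^*)\le V_T$, and the regret is at least $d^{4/5}T^{3/5}V_T^{2/5}/(40\sqrt2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:other}]
In each part we construct a sequence $v\in\mathcal K^T$ with few switches and apply Theorem~\ref{the:switch} to it. If the relevant variation is zero, we let $h\downarrow0$.

(a) Start a new segment whenever $r_t$ differs by more than $h$, in supremum norm, from the first function of the current segment. There are at most $1+V_T^\infty/h$ segments. On each, let $v_t$ be a point of $\{u_1,\ldots,u_T\}$ at which the first function of the segment is largest. Then $r_t(u_t)-r_t(v_t)\le2h$, so
\[
\Reg(u)\le\Lambda\sqrt T+\Lambda\sqrt{TV_T^\infty/h}+2hT.
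\]
Take $h=(\Lambda^2V_T^\infty/T)^{1/3}$.

(b) Approximate $u$ within distance $h/L_r$ as in the proof of Theorem~\ref{the:main}. This gives
\[
\Reg(u)\le\Lambda\sqrt T+\Lambda\sqrt{TL_rP(u)/h}+hT.
\]
Take $h=(\Lambda^2L_rP(u)/T)^{1/3}$.

(c) Let $0<h\le\delta_0$ and $p_t=\min\{1,\|u_t-u_{t-1}\|/h\}$. Set $v_1=u_1$. For $t\ge2$, independently of everything else, set
\[
v_t=\begin{cases}u_{t-1}+(u_t-u_{t-1})/p_t&\text{with probability }p_t,\\ v_{t-1}&\text{with probability }1-p_t.\end{cases}
\]
Each new value is at distance $(1-p_t)h$ from $u_t$, so it lies in $\mathcal K$. By induction, $\ex v_t=u_t$. Also $\ex\|v_t-u_t\|^2\le h^2$ by induction. This is clear when $p_t=1$, and for $p_t<1$ we have
\[
\ex\|v_t-u_t\|^2=(1-p_t)\bigl(\ex\|v_{t-1}-u_{t-1}\|^2+p_t^2h^2\bigr)+p_t(1-p_t)^2h^2\le(1-p_t^2)h^2.
\]
Smoothness then gives $\ex r_t(v_t)\ge r_t(u_t)-Lh^2/2$. Moreover, $\ex S(v)\le1+P(u)/h$. Apply Theorem~\ref{the:switch} to each realization of $v$ and use Jensen's inequality to obtain
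\[
\Reg(u)\le\Lambda\sqrt{T(1+P(u)/h)}+\tfrac12Lh^2T.
\]
The choice $h=\min\{\delta_0,(\Lambda^2P(u)/(L^2T))^{1/5}\}$ gives the claim.
\end{proof}

\end{document}
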